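# Hypothesis Selection in One Pass over the Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypothesis selection, a learner receives samples from an unknown distribution $P$ and must output a distribution within total variation distance $\alpha\cdot\mathsf{OPT}+\epsilon$ of $P$. Here $\mathsf{OPT}$ is the distance from $P$ to the closest of $n$ given hypotheses. The optimal factor $\alpha$ is 3 for proper learners and 2 for improper ones. Earlier work on memory constraints streams the samples and keeps every hypothesis available. We study the reverse situation: the hypotheses arrive one at a time, and those that the learner does not store are lost.

We show that the optimal factors become **5 for proper learners and 4 for improper learners**. For fixed accuracy and confidence, both are attained over any domain and in any arrival order, with $O(\log n)$ stored hypotheses and $O(\log^2 n)$ bits and samples. Every smaller factor requires $\Omega(n)$ memory, even in random order and with any domain-independent number of samples. If the hypotheses are instead split among machines that each send one short message, the optimal proper factor is 7.

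## 1 Introduction

Choosing among candidate models of a dataset is a basic step in density estimation. Let $\mathcal H=\{H_1,\dots,H_n\}$ be distributions over a domain $\mathcal X$, and suppose that we can sample from an unknown distribution $P$. Write $d$ for total variation distance, and let $\mathsf{OPT}=\min_i d(H_i,P)$. The distances $d(H_i,P)$ cannot be estimated with a number of samples independent of $\mathcal X$. Nevertheless, $O(\log n/\epsilon^2)$ samples suffice to find a hypothesis within $3\,\mathsf{OPT}+\epsilon$ of $P$.

Aliakbarpour, Bun, and Smith [ABS23] studied this problem when the samples are too large to store. Their random ladder tournament handles the hypotheses one after another, comparing each with a current winner. Given an upper bound on $\mathsf{OPT}$, it attains the optimal factor 3. However, it draws hypotheses with replacement, so the whole class must remain available.

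Often the hypotheses are the large objects. For example, a training procedure may produce a long sequence of generative models, of which only a few can be saved. This suggests the following question: how accurately can we select if each hypothesis is seen only once?

One can select within groups and then among the winners, but the guarantee loses a factor 3 at each level. This gives factor 9 with $O(\sqrt n)$ stored hypotheses, and a factor that grows with $n$ when the memory is polylogarithmic. We determine the optimal factors and show that they stay the same from polylogarithmic to linear memory.

### 1.1 Main result

The stream $H_1,\dots,H_n$ is fixed before the samples are drawn, and the learner knows $n\ge2$.

**Definition 1.1.** *A one-pass learner with resources $(k,b,s)$ has permanent access to $s$ i.i.d. samples from $P$ and to a random string. At time $t$ it receives $H_t$ and may perform any computation on $H_t$ and its memory. Between steps, its memory holds at most $k$ hypotheses, with their indices, and $b$ further bits. At the end it outputs a distribution $\hat H$. It is an $(\alpha,\epsilon,\delta)$-learner if, for every $P$ and every stream, with probability at least $1-\delta$,*
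$$d(\hat H,P)\le\alpha\cdot\mathsf{OPT}+\epsilon .$$
*It is proper if $\hat H$ is a stored hypothesis. A learner with promise is given $\Gamma\ge\mathsf{OPT}$ and needs only error $\alpha\Gamma+\epsilon$.*

**Main theorems:** Our algorithms need no promise, and their resources do not depend on the domain.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$ and $\lambda=\log(n/(\epsilon\delta))$. There are a proper one-pass $(5,\epsilon,\delta)$-learner and an improper one-pass $(4,\epsilon,\delta)$-learner with*
$$k=O\!\left(\frac{\lambda\log(2/\delta)}{\epsilon^4}\right),\qquad b=O(\lambda k),\qquad s=O\!\left(\frac{\lambda^2}{\epsilon^4}\right).$$

**Theorem 2.** *Let $\gamma\in(0,1)$ and $\epsilon=\frac12(\gamma/50)^3$. For all $n\ge 2$ and $s$, there is a domain of size $O(s^2+\gamma^{-6}\log n)$ on which $k+b>(n-1)/1000$ for:*

1. *every proper one-pass $(5-\gamma,\epsilon,0.1)$-learner, even with promise;*
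2. *every one-pass $(4-\gamma,\epsilon,0.1)$-learner.*

*This holds even if the hypotheses arrive in uniformly random order.*

Storing all $n$ hypotheses recovers the factors 3 and 2, so the bound in Theorem 2 is tight up to a constant. The theorems also give a threshold when memory is counted purely in bits. For fixed $\gamma$ and polylogarithmic $s$, each hard hypothesis has a description of polylogarithmic length. On these instances, factor 5 takes $\operatorname{polylog}n$ bits, while factor $5-\gamma$ takes $\Omega(n)$.

**Remark.** The learners of Theorem 1 evaluate stored densities and compute integrals of functions of them. This is stronger access than the PDF-comparison queries of [ABS23], and we do not bound running time. Proposition 2.3 attains factor 5 with their queries, given a promise and $O(\sqrt n)$ stored hypotheses. Theorem 2 allows every kind of access.

### 1.2 Overview of key ideas and other results

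In this overview we ignore additive errors and measure distances in units of $\mathsf{OPT}$. Let $H^*$ be a best hypothesis.

**Why forgetting costs accuracy:** The hard stream contains many similar decoys and one additional hypothesis $G$, which fits the samples better than a typical decoy. There are two explanations. Either $G$ is the best hypothesis and all decoys are at distance 5, or one decoy is the best hypothesis and $G$ is at distance 5. In the second case, $G$ is a blurred version of $P$. The learner can separate the cases only by examining $G$ together with that particular decoy. Before $G$ arrives, nothing indicates which decoy to remember.

**Proxies:** Our learner maintains a short list of auxiliary distributions, called proxies. It ensures that when $H^*$ arrives, some proxy $Q^*$ is within distance 1 of $H^*$, and hence within distance 2 of $P$. Each proxy also keeps one nearby hypothesis, its champion.

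A proxy created before $H^*$ is tested against $H^*$. If it passes, it is within distance 4 of $P$, so a champion at distance 1 from it is within distance 5. A hypothesis arriving after $H^*$ is tested against $Q^*$, and passing that test also certifies distance 5.

**Keeping the list short:** We fit proxies by multiplicative updates. Over a large domain, a proxy may have to change at every step. This happens if $H_t$ is uniform on a rapidly shrinking set that contains the support of $P$.

We bound the number of updates by capping a proxy at $\operatorname{poly}(n/\epsilon)$ times a mixture of a few stored hypotheses. The cap is harmless if it covers the mass that $H^*$ shares with $P$. To ensure this, we run several threads with different starting times. A few sample points decide when threads start and end, and some thread with a suitable cap survives from the arrival of $H^*$ to the end.

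**Two-level tournaments:** As noted in [ABS23, Section A.1], first shortlisting hypotheses and then selecting from the shortlist typically gives factor 9. Our tools determine the best factor for the parallel form of this strategy. In a *two-level learner*, the hypotheses are split arbitrarily among machines. Each machine sends at most $k$ hypotheses and $b$ bits to a coordinator, who outputs one of the received hypotheses. All parties see the samples and the random string.

**Theorem 3.** *There is a two-level $(7,\epsilon,\delta)$-learner with $k,b,s$ as in Theorem 1. For $\gamma,\epsilon$ as in Theorem 2, every even $n$, and every $s$, there is a finite domain on which every two-level $(7-\gamma,\epsilon,0.1)$-learner has $k+b>n/2000$. The lower bound holds with two machines and with promise.*

We leave open the optimal factors for two or more passes, the optimal improper factor with promise, and the best resource bounds in Theorem 1.

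### 1.3 Related work

Selection with factor 3 goes back to Yatracos [Yat85]; see also [DL01, MS08]. Bousquet, Kane, and Moran [BKM19] showed that 3 is optimal for proper learners (see also [AACS26]) and that improper learners achieve 2, matching the lower bound of [CDSS14]. Later work reduced the sample complexity and running time [BBK+21, ABS24, AACS26]. Both factors are now attainable with optimal sample complexity in nearly linear time [AAC+26, KST26]. These algorithms, like those of [ABS23], revisit the hypotheses.

The closest model to ours is that of Assadi and Wang [AW20], who stream coins or noisily compared items and count how many are stored. There, further trials eventually identify the better of two items. This fails for Scheffé comparisons, which behave more like adversarial comparators [AFJ+18]. A loss of accuracy in one pass is also known for the minimum enclosing ball problem [AS10].

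We use several existing ideas. Seeking a distribution that is as close to the hypotheses as $P$ is comes from [BKM19], and [AAC+26] score hypotheses by their distance to such proxies. Our fitting step is a capped form of the multiplicative update in [HR10]; see also [TTV09]. Running and pruning copies with different starting times is familiar from smooth histograms [BO07]. Our lower bound combines the random spikes of [CDSS14, BKM19] with the standard information argument for the Index problem [KNR99].

## 2 Preliminaries

### 2.1 Notation

We identify distributions with finite-valued densities with respect to a common measure, so $d(F,G)=1-\int\min(F,G)$. For nonnegative functions $F,G$, the Scheffé set is $\mathcal S(F,G)=\{x:F(x)<G(x)\}$. We fix a hypothesis $H^*=H_{t^*}$ at distance $\mathsf{OPT}$ from $P$.

The empirical distribution of a sample $X$ is $\hat P_X$. By Hoeffding's inequality, $O(\log(M/\delta)/\tau^2)$ samples estimate the probabilities of $M$ fixed sets within $\tau$, except with probability $\delta/4$.

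### 2.2 Basic tools

**Comparing two distributions:** We use a one-sided form of the usual semi-distance [DL01, MS08]. For distributions $F,G$ and $S=\mathcal S(F,G)$, let
$$w(F,G)=P(S)-F(S),\qquad \hat w(F,G)=\hat P_X(S)-F(S).$$

**Lemma 2.1.** $w(F,G)\le d(F,P)\le w(F,G)+2\,d(G,P)$.

*Proof.* The first inequality follows from the definition of $d$. For the second, note that $d(F,G)=G(S)-F(S)\le d(G,P)+w(F,G)$, and apply the triangle inequality. $\square$

**Fact 2.2** ([AAC+26, Theorem 1.2]; see also [KST26]). *Given distributions $Q_1,\dots,Q_M$ and $O(\log(M/\delta)/\tau^2)$ samples from $P$, one can output a distribution within $2\min_i d(Q_i,P)+\tau$ of $P$ with probability at least $1-\delta/4$.*

**Block tournament:** The following simple algorithm shows where the factor 5 comes from.

**Proposition 2.3.** *There is a proper one-pass $(5,\epsilon,\delta)$-learner with promise that has $k=2\lceil\sqrt n\rceil$ and $s=O(\log(n/\delta)/\epsilon^2)$. It uses only PDF comparisons and the probabilities of Scheffé sets under stored hypotheses.*

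*Proof.* Let $\tau=\epsilon/4$, and assume that $|\hat w-w|\le\tau$ for all pairs of hypotheses. Read the stream in blocks of $\lceil\sqrt n\rceil$. From each block, keep a winner $G$ that minimizes $\max_H\hat w(G,H)$, where $H$ ranges over the block. Each arriving hypothesis $H$ evicts all kept winners $G$ with $\hat w(G,H)>3\Gamma+3\tau$. Output the oldest surviving winner.

The winner $G^*$ of the block containing $H^*$ has $\hat w(G^*,H^*)\le\mathsf{OPT}+\tau$. By Lemma 2.1, $d(G^*,P)\le3\Gamma+2\tau$, so $G^*$ is never evicted. The output is therefore $G^*$ or an older winner $G$ that survived the arrival of $H^*$. In the second case, Lemma 2.1 gives $d(G,P)\le3\Gamma+4\tau+2\,\mathsf{OPT}$. $\square$

## 3 Proxy tournament

This section proves Theorem 1. Set
$$\tau=\frac{\epsilon}{25},\quad \Lambda=\frac n\tau,\quad R=\Big\lceil\frac1\tau\Big\rceil+1,\quad L=R\Lambda^2,\quad U=\Big\lceil\frac{2(\ln L+1)}{\tau^2}\Big\rceil .$$
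The algorithm uses three independent samples from $P$. The sample $X$ is used for fitting and testing, $Y$ controls the threads, and $Z$ controls their caps.

### 3.1 Fitting a proxy

A *base* is a nonempty set $B$ of at most $R$ hypotheses. Let $\mu_B$ be their average, and define the capped hypothesis $H^B=\min(H,L\mu_B)$.

---

**Algorithm 1** FIT$(Q,B,H)$

1. Let $S=\mathcal S(Q,H^B)$.
2. If $\hat P_X(S)\le Q(S)+2\tau$, return $Q$.
3. *Update:* multiply $Q$ by $e^\tau$ on $S$, renormalize, and go to Step 1.

---

The sample decides whether an update occurs, but the result of an update depends only on $Q$, $B$, and $H$. Let $\mathcal F$ consist of all distributions obtained from some $\mu_B$ by at most $U$ updates with base $B$ and arbitrary hypotheses. This family is independent of the samples, contains $\mathcal H$, and has at most $(n+1)^{R+U}$ members.

Call $X$ *accurate* if it estimates within $\tau$ the probability of every set $\mathcal S(F,F')$ and $\mathcal S(F,H^B)$, where $F,F'\in\mathcal F$, $H\in\mathcal H$, and $B$ is a base. A sample of size $O(\lambda^2/\epsilon^4)$ is accurate with probability at least $1-\delta/4$.

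**Lemma 3.1.** *Suppose that $X$ is accurate. Fix $B$, start from $Q=\mu_B$, and repeatedly set $Q\leftarrow\mathrm{FIT}(Q,B,H)$ for any sequence of hypotheses $H$. At most $U$ updates occur in total, and each call returns a $Q$ with*
$$d(Q,H)\le1-\int\min(H^B,P)+3\tau .$$

*Proof.* Write $Q=\mu_Be^f$, with $f=0$ initially. An update adds $\tau\mathbf 1_S-\ln C$ to $f$, where $C=1+(e^\tau-1)Q(S)$. By Hoeffding's lemma, $0\le\ln C\le\tau Q(S)+\tau^2/8$.

The function $f$ can increase only on $S$. There $Q<L\mu_B$, so $f<\ln L$ before the update. Hence $f\le\ln L+\tau$ everywhere at all times.

Each of the first $U+1$ updates is applied to a member of $\mathcal F$, so it has $P(S)>Q(S)+\tau$. It therefore increases $\mathbf E_P[f]$ by at least
$$\tau\big(P(S)-Q(S)\big)-\tau^2/8\ge\tau^2/2 .$$
After $U+1$ updates we would have $\mathbf E_P[f]>\ln L+1$, which is impossible.

When a call returns, $P(S)\le Q(S)+3\tau$. Thus
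$$\int\min(H^B,P)\le P(S)+\int_{S^c}H^B\le\int\min(H^B,Q)+3\tau\le1-d(Q,H)+3\tau.\qquad\square$$

### 3.2 Maintaining the bases

Define the envelope $E_t(x)=\max_{i\le t}H_i(x)$ and its level $\ell_t(x)=\lfloor\log_\Lambda E_t(x)\rfloor$. The level is $-\infty$ where $E_t(x)=0$. The learner tracks the envelope on $Y\cup Z$ by storing one maximizing hypothesis for each point.

**Starting and ending threads:** Thread 1 starts at time 1 and never ends. For $a>1$, thread $a$ starts at time $a$ if $\ell_a(y)>\ell_{a-1}(y)$ for some $y\in Y$. Call these points its *sponsors*. The thread ends at the first time $t$ at which every sponsor $y$ has $\ell_t(y)\ge\ell_a(y)+2$.

A point enters each level at most once, so it keeps at most two threads running. Hence at most $2|Y|+1$ threads run at any time. We take $|Y|=\lceil\ln(4/\delta)/\tau\rceil$.

**Growing a base:** Thread $a$ retains the hypotheses that attain $E_a$ on $Y\cup Z$. Its initial base is $B=\{H_a\}$. Define
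$$N_a(B,H)=\Big\{x:\ H(x)>E_a(x)/\Lambda\ge\max_{G\in B}G(x)\Big\}.$$
The thread adds an arriving hypothesis $H$ to $B$ if $\hat P_Z(N_a(B,H))>\tau$. The sets responsible for different additions are disjoint, so $|B|\le R$ throughout.

We take $|Z|=O(\lambda/\epsilon^3)$. Except with probability $\delta/4$, this estimates within $\tau$ all of the at most $n(n+1)^R$ sets $N_a(B,H^*)$.

**Lemma 3.2.** *With probability at least $1-\delta/2$, some thread starts by time $t^*$ and never ends, and its base $B$ just after processing $H^*$ satisfies*
$$\int\min\big((H^*)^B,P\big)\ge1-\mathsf{OPT}-4\tau .$$

*Proof.* Let $V=\{x:H^*(x)>E_n(x)/\Lambda\}$. Since $\int E_n\le n$,
$$H^*(V^c)\le n/\Lambda=\tau. \tag{1}$$
For $x\in V$, let $a(x)$ be the first time at which the level of $x$ equals $\ell_{t^*}(x)$. For $x\notin V$, let $a(x)=1$. We show that the required thread is $a^*=\max_{y\in Y}a(y)$. Clearly $a^*\le t^*$.

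If $a^*>1$, then $a^*=a(y)$ for some $y\in Y\cap V$, and $y$ sponsors this thread. Since $E_n(y)<\Lambda H^*(y)\le\Lambda E_{t^*}(y)$, we have
$$\ell_n(y)\le\ell_{t^*}(y)+1=\ell_{a^*}(y)+1 .$$
So the thread never ends.

The function $a(\cdot)$ does not depend on the samples. Let $a_0$ be the largest integer with $P\{x:a(x)\ge a_0\}\ge\tau$. Then $\Pr[a^*<a_0]\le(1-\tau)^{|Y|}\le\delta/4$. Outside this event,
$$P\{x:a(x)>a^*\}\le\tau. \tag{2}$$

Let $N^*=N_{a^*}(B,H^*)$. If $H^*\in B$, this set is empty. Otherwise the thread declined to add $H^*$, so $\hat P_Z(N^*)\le\tau$. Except with probability $\delta/4$, it follows that
$$P(N^*)\le2\tau. \tag{3}$$

Now take $x\in V\setminus N^*$ with $a(x)\le a^*$. We have $H^*(x)>E_{a^*}(x)/\Lambda$. As $x\notin N^*$, some $G\in B$ also has $G(x)>E_{a^*}(x)/\Lambda$. Moreover $\ell_{a^*}(x)=\ell_{t^*}(x)$, so
$$H^*(x)\le E_{t^*}(x)<\Lambda E_{a^*}(x)<\Lambda^2G(x)\le L\mu_B(x).$$
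Thus the cap changes $H^*$ only on the three sets in (1)–(3). The integral of $\min(H^*,P)$ over their union is at most $4\tau$, while its total integral is $1-\mathsf{OPT}$. $\square$

### 3.3 Putting everything together

Each thread has a current proxy and a list of the proxies that FIT has returned in it. A listed proxy $Q$ has a champion $G_Q$ and two scores. The score $u_Q$ measures the champion, and $v_Q$ records evidence against $Q$. We write $\lceil\cdot\rceil_\tau$ for rounding up to a multiple of $\tau$.

---

**Algorithm 2** Proxy tournament

For $t=1,\dots,n$:

1. Start and end threads as in Section 3.2. A new thread has current proxy $H_t$. An ended thread is erased together with its list.
2. In each running thread:
   - Apply the rule for growing the base to $H_t$. If $B$ changes, reset the current proxy to $\mu_B$.
   - Replace the current proxy $Q$ by FIT$(Q,B,H_t)$.
   - If the resulting $Q$ is not on the thread's list, add it with $u_Q=\infty$ and $v_Q=0$.
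3. Let $c_t=\max_Q\hat w(H_t,Q)$, over all listed proxies in all threads.
4. For each listed proxy $Q$:
   - Set $v_Q\leftarrow\max\big(v_Q,\lceil\hat w(Q,H_t)\rceil_\tau\big)$.
   - Let $u=\lceil\max(c_t,d(Q,H_t))\rceil_\tau$. If $u<u_Q$, set $u_Q\leftarrow u$ and $G_Q\leftarrow H_t$.

Output $G_Q$ for a listed proxy $Q$ that minimizes $\max(u_Q,v_Q/2)$.

---

The algorithm gives up if a thread attempts more than $U$ updates with one base. By Lemma 3.1, this does not happen when $X$ is accurate.

*Proof of Theorem 1.* Assume that $X$ is accurate and that the conclusion of Lemma 3.2 holds. This has probability at least $1-3\delta/4$.

**Correctness:** Let $Q^*$ be the proxy returned at time $t^*$ in the thread of Lemma 3.2. It is listed from then until the end. Lemmas 3.1 and 3.2 give
$$d(Q^*,H^*)\le\mathsf{OPT}+7\tau,\qquad d(Q^*,P)\le2\,\mathsf{OPT}+7\tau. \tag{4}$$
By Lemma 2.1, $c_{t^*}\le\mathsf{OPT}+\tau$, and $\hat w(Q^*,H_t)\le d(Q^*,P)+\tau$ for every $t$. The final scores therefore satisfy
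$$u_{Q^*}\le\mathsf{OPT}+8\tau,\qquad v_{Q^*}\le2\,\mathsf{OPT}+9\tau. \tag{5}$$
Hence the selected proxy $Q$ has $u_Q\le\mathsf{OPT}+8\tau$ and $v_Q\le2\,\mathsf{OPT}+16\tau$.

**Case 1: $Q$ was listed by time $t^*$.** Then $w(Q,H^*)\le v_Q+\tau$. By Lemma 2.1,
$$d(G_Q,P)\le d(G_Q,Q)+d(Q,P)\le u_Q+v_Q+\tau+2\,\mathsf{OPT}\le5\,\mathsf{OPT}+25\tau .$$

**Case 2: $Q$ was listed after time $t^*$.** Then $G_Q$ arrived at a time $t>t^*$, when $Q^*$ was listed. So $w(G_Q,Q^*)\le c_t+\tau\le u_Q+\tau$. By Lemma 2.1 and (4),
$$d(G_Q,P)\le u_Q+\tau+2\,d(Q^*,P)\le5\,\mathsf{OPT}+23\tau .$$

In both cases the error is at most $5\,\mathsf{OPT}+\epsilon$.

The improper learner instead applies Fact 2.2 to the final list of proxies, using a fourth independent sample. By (4), its error is at most $4\,\mathsf{OPT}+15\tau$, with total failure probability at most $\delta$.

**Memory and samples:** A thread uses at most $R$ bases. Each proxy is specified by a base and a prefix of that base's sequence of updates. The thread therefore stores at most $|Y|+|Z|$ hypotheses for its envelope, $R$ for its bases, $RU$ for its updates, and $R(U+1)$ champions. This is $O(\lambda/\epsilon^3)$ in total.

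Multiplying by $2|Y|+1$ threads gives the bound on $k$. There are $O(k)$ pointers and scores, each of $O(\lambda)$ bits. The number of samples is dominated by $|X|$. $\square$

## 4 Lower bound

### 4.1 The hard instances

Set
$$\beta=\gamma/50,\qquad r=\beta^2/2,\qquad\kappa=2\beta^2(1-\beta),\qquad N=\lceil100s^2+2\beta^{-6}\ln(200n)\rceil,$$
so that $\epsilon=\beta r$. The domain is $[N]\times\{\pm1\}$. A vector $v\in[-1,1]^N$ represents the distribution with mass $(1\pm v(z))/(2N)$ at $(z,\pm1)$. The distance between the distributions represented by $v$ and $v'$ is
$$\frac1{2N}\sum_z|v(z)-v'(z)|. \tag{6}$$

An instance has $m\le n-1$ decoys $h_1,\dots,h_m$, an additional hypothesis $g$, and a target $p$. We write $H_i$, $G$, and $P$ for the corresponding distributions. A parameter $\theta\in\{0,1\}$ selects between two versions of the construction.

The $N$ coordinates are i.i.d., so we describe one. Let $\xi_0,\dots,\xi_m$ be independent, each equal to $0$ with probability $1-\beta$ and otherwise a fair sign. Let $\zeta$ be an independent Bernoulli$(\beta)$ variable. Put
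$$h_i=\beta\xi_i,\qquad g=\kappa A+\theta\beta\xi_0 .$$
The sign $A$ and the target depend on which of $m+1$ worlds we are in.

- **World $j\in[m]$:** $p=(\beta-\zeta)\xi_j$. If $p\ne0$, then $A=\operatorname{sign}(p)$. Otherwise $A$ is an independent fair sign.
- **World 0:** $A$ is an independent fair sign, and $p=\kappa A+\theta(\beta-\zeta)\xi_0$.

All values lie in $[-1,1]$ because $\kappa\le\beta$. Note that $\mathbf E|(\beta-\zeta)\xi_j|=\kappa$.

**Lemma 4.1.** *In each world, the corresponding statement holds with probability at least $0.99$.*

- *World $j\ge1$: $d(H_j,P)\le(1+\beta)r$ and $d(G,P)\ge(4+\theta-16\beta)r$.*
- *World $0$: $d(G,P)\le\theta(1+\beta)r$ and $d(H_i,P)\ge(3+2\theta-16\beta)r$ for all $i$.*

*Proof.* Let $\xi,\xi'$ be two of the variables $\xi_i$, and put $W=(\beta-\zeta)\xi$. Let $A'$ be any sign such that $\xi'$ is independent of $(\xi,\zeta,A')$. We claim that
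$$\mathbf E\,|W+\kappa A'-\theta\beta\xi'|\ge(4+\theta)(1-\beta)^3\beta^2. \tag{7}$$
Three disjoint events give this bound.

- The event $\xi=\xi'=0$ contributes $(1-\beta)^2\kappa$.
- When $\xi\ne0$ and $\xi'=0$, the absolute value is at least $|W|-\kappa$. This contributes at least $(1-\beta)(\kappa-\beta\kappa)$.
- When $\xi=0$ and $\xi'\ne0$, the average over the sign of $\xi'$ is at least $\theta\beta$. This contributes at least $(1-\beta)\theta\beta^2$.

In world $j$, we have $\mathbf E|p-h_j|=\beta^2$, and (7) applies to $p-g$. In world 0 with $\theta=1$, we have $\mathbf E|p-g|=\beta^2$, and (7) applies to each $p-h_i$. In world 0 with $\theta=0$, we have $p=g$ and
$$\mathbf E|p-h_i|\ge(1-\beta)\kappa+\beta^2\ge3(1-\beta)^2\beta^2 .$$

By (6) and Hoeffding's inequality, all $m+1$ distances to $P$ are within $\beta r$ of their means, except with probability $2ne^{-N\beta^6/2}\le0.01$. The lemma follows from $(1-\beta)^3\ge1-3\beta$. $\square$

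### 4.2 A short summary does not separate the worlds

Given the instance, draw $\sigma\in\{\pm1\}^N$ with independent entries of means $p(z)$. We may generate the samples as $(z,\sigma(z))$ for $s$ independent uniform coordinates $z$. This agrees with true sampling unless a coordinate repeats, so it changes the probability of any event by at most $s^2/(2N)\le0.005$.

A *summary* $\Pi$ consists of $b$ bits, a set $I\subseteq[m]$ of size at most $k$, and the vectors $h_I=(h_i)_{i\in I}$. The bits and the set $I$ may be arbitrary fixed functions of $(\sigma,h_1,\dots,h_m)$.

**Lemma 4.2.** *Let $\Delta_j$ be the total variation distance between the laws of $(\sigma,\Pi,g)$ in worlds $j$ and $0$. If $k+b\le m/1000$, then $\frac1m\sum_j\Delta_j\le0.07$.*

*Proof.* We first describe the worlds in a common form. In world $j$, each coordinate satisfies $\mathbf E[p\mid\xi_1,\dots,\xi_m]=0$. Hence $\sigma$ is uniform and independent of the decoys. Given $\sigma$ and the decoys, $g$ has a conditional law $\mathcal K(\sigma,h_j)$ that depends only on $\sigma$ and $h_j$.

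In every world, $A$ is a fair sign independent of $\xi_0$, and $\mathbf E[p\mid A,\xi_0]=\kappa A$. For world $j$, this follows from $\mathbf E[p]=0$ and $\mathbf E[pA]=\mathbf E|p|=\kappa$. Thus $(\sigma,g)$ has the same law in all worlds. In world 0, this pair is independent of the decoys. So world 0 can be generated by drawing $g$ from $\mathcal K(\sigma,h')$, where $h'$ is a fresh decoy.

Let $\nu$ be the law of a decoy. By the data processing inequality,
$$\Delta_j\le\mathbf E\,d\big(\operatorname{Law}(h_j\mid\sigma,\Pi),\,\nu\big). \tag{8}$$

Now fix $\sigma$. Let $M$ denote the bits together with $I$. Since $k+b\le m/1000$, the number of possible values of $M$ is at most
$$2^b\sum_{i\le k}\binom mi\le e^{m/1000}(1000e)^{m/1000}\le e^{0.009m}.$$
For a value $u$ of $M$ with index set $I$, put $\pi(u,y)=\Pr[M=u\mid h_I=y]$.

Given $M=u$ and $h_I=y$, the decoys outside $I$ follow a product law conditioned on an event of probability $\pi=\pi(u,y)$. Their relative entropy from that product law is $\ln(1/\pi)$. The relative entropies of the marginals therefore sum to at most $\ln(1/\pi)$. Pinsker's inequality and Cauchy–Schwarz give
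$$\sum_{j=1}^m d\big(\operatorname{Law}(h_j\mid\sigma,\Pi),\,\nu\big)\le k+\sqrt{\tfrac m2\ln(1/\pi)} .$$

Each value of $M$ contributes at most $\sum_y\Pr[h_I=y]=1$ to $\mathbf E[1/\pi]$. By Jensen's inequality, $\mathbf E\ln(1/\pi)\le0.009m$. Applying Jensen's inequality to the square root and using (8), we get
$$\frac1m\sum_j\Delta_j\le0.001+\sqrt{0.0045}<0.07.\qquad\square$$

### 4.3 Proof of Theorem 2

Let $m=n-1$, and suppose that $k+b\le m/1000$. For the proper bound, take $\theta=1$ and give the learner $\Gamma=(1+\beta)r$. For the improper bound, take $\theta=0$. In both cases, the claimed factor is $4+\theta-\gamma$.

Insert $G$ among the decoys at a uniformly random position $T\in[n]$. We compare world 0 with the *planted* experiment, which is world $J$ for a uniformly random $J\in[m]$. In both experiments, the joint law of $P$ and the stream is invariant under permutations of the stream. A guarantee for random order therefore applies.

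**A correct learner separates the experiments.** Let $\mathcal E$ be the event $d(\hat H,G)\le\epsilon$. Suppose that the conclusion of Lemma 4.1 holds and that the learner succeeds. Its error is then at most
$$(4+\theta-\gamma)(1+\beta)r+\beta r\le(4+\theta-44\beta)r .$$
In the planted experiment, this gives $d(\hat H,G)\ge28\beta r$, so $\mathcal E$ fails.

In world 0 with $\theta=1$, no decoy is close enough to $P$, so the proper learner outputs $G$. In world 0 with $\theta=0$, we have $P=G$ and $\mathsf{OPT}=0$. In either case $\mathcal E$ holds. Hence $\Pr[\mathcal E]$ is at most $0.11$ in the planted experiment and at least $0.89$ in world 0.

**The learner cannot separate them.** Generate the samples from $\sigma$, which changes the gap by at most $0.01$. Fix $T$, the sampled coordinates, and the learner's random string. The memory just before $G$ arrives is then a summary $\Pi$.

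If $j<T$, the decoys arriving after $G$ are independent of $(\sigma,\Pi,g)$ in worlds $j$ and $0$. So $\Pr[\mathcal E]$ differs between these worlds by at most $\Delta_j$. Since $\Pr[J\ge T]=1/2$, Lemma 4.2 bounds the overall gap by
$$0.01+0.5+0.07<0.78,$$
a contradiction. $\square$

## 5 Two-level tournaments

We now prove Theorem 3.

**Upper bound:** Each machine runs Algorithm 2 on its own hypotheses with $\tau=\epsilon/50$. It sends its final memory, or nothing if it gave up. With probability at least $1-3\delta/4$, the machine holding $H^*$ supplies a proxy $Q^*$ satisfying (4) and (5).

Using an independent sample of size $O(\lambda/\epsilon^2)$, the coordinator estimates $w$ within $\tau$ for all pairs of received proxies, except with probability $\delta/4$. It redefines $v_Q=\max_{Q'}\hat w(Q,Q')$ and outputs $G_Q$ for a proxy $Q$ minimizing $\max(u_Q,v_Q/2)$.

Lemma 2.1 and (4) give $v_{Q^*}\le2\,\mathsf{OPT}+8\tau$. Thus the selected proxy has $u_Q\le\mathsf{OPT}+8\tau$ and $v_Q\le2\,\mathsf{OPT}+16\tau$. By Lemma 2.1 again,
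$$d(G_Q,P)\le u_Q+v_Q+\tau+2\,d(Q^*,P)\le7\,\mathsf{OPT}+39\tau\le7\,\mathsf{OPT}+\epsilon .$$

**Lower bound:** Take two independent copies of the construction in Section 4.1 on disjoint domains, with $\theta=0$ and $m=n/2$. Mark the second copy with primes. The target is $(P+P')/2$. Machine 1 holds the hypotheses $(H_i+G')/2$, and machine 2 holds the hypotheses $(G+H_i')/2$. Give the learner $\Gamma=(1+\beta)r/2$.

Suppose that the first copy is planted and the second is in world 0. By Lemma 4.1, with probability at least $0.98$, we have $\mathsf{OPT}\le\Gamma$ and every hypothesis of machine 2 has error at least
$$\tfrac12(4-16\beta)r+\tfrac12(3-16\beta)r=(7-32\beta)r/2 .$$
The permitted error is $(7-\gamma)\Gamma+\epsilon\le(7-41\beta)r/2$. So the output belongs to machine 1 with probability at least $0.88$. When the roles of the copies are reversed, this probability is at most $0.12$.

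Now assume that $k+b\le n/2000$, and generate the samples from the sign vectors of the two copies. Compare the first experiment with the one in which both copies are in world 0. Fix the second copy, its sign vector, the sampled coordinates, and the random string. Machine 1's message is then determined by a summary of the first copy. Everything else that the coordinator sees is a function of $(\sigma,g)$.

By Lemma 4.2, the probability of choosing from machine 1 changes by at most $0.07$. The same argument applies to the reversed experiment. The total gap is therefore at most $0.01+0.14<0.76$, a contradiction. $\square$
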